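# The Densifying Regularity Lemma at a Prescribed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersecting Block Graphs (IBGs) are low-rank approximations of large directed graphs, fitted by minimizing a Frobenius loss that down-weights non-edges. The densifying regularity lemma of Kouchly, Finkelshtein, Bronstein and Levie guarantees cut error $O(K^{-1/2})$ for the minimizer, provided that the rank is drawn at random from $\{1,\dots,K\}$. We ask what happens when the rank is simply set to $K$. We prove that the minimizer has cut error $O(K^{-1/4})$ for every graph and every $K$, and that the exponent $1/4$ is optimal. The slower rate is caused by hubs: if the maximum degree is at most $\kappa$ times the average degree, the worst-case error has order $\min\{\sqrt{\kappa/K},K^{-1/4}\}$. We also show that a degree-weighted weight decay restores the rate $K^{-1/2}$.

## 1 Introduction

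The weak regularity lemma (Frieze & Kannan, 1999) approximates every graph in cut norm by a bounded number of blocks. Finkelshtein et al. (2024) made it a tool for graph learning, by showing that such an approximation can be obtained as the minimizer of a Frobenius loss. Kouchly et al. (2025) extended this approach to sparse directed graphs. Their loss gives the non-edges a total weight of $\Gamma$ times that of the edges, and their error bound does not depend on the size or sparsity of the graph.

Both results randomize the rank. The cut error of a rank-$m$ minimizer is controlled by the decrease in the optimal loss from rank $m$ to rank $m+1$. These decreases have a bounded sum, so most of them are small. For any particular $m$, the argument gives no bound that tends to zero. Kouchly et al. therefore sample $m$, solve a second problem at rank $m+1$ as a certificate, and resample if the certificate fails. In applications, however, the rank is a hyperparameter chosen by the user.

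Is the randomization needed? For uniform weights and unrestricted factors it is not: the minimizer is a truncated SVD, and the decreases are the squared singular values in decreasing order. The densifying loss has no such structure, and the ratio between its two weights is unbounded on sparse graphs.

**Our contribution.** For every fixed $\Gamma$, we determine the worst-case error at a prescribed rank up to constant factors.

- *Every rank works.* The rank-$K$ minimizer has error $O(K^{-1/4})$ on every graph, with no sampling and no certificate (Theorem 3.1).
- *The exponent is optimal.* For every large $K$, there are sparse undirected graphs on which every near-minimizer has error $\Omega(K^{-1/4})$ (Theorem 3.2). On these graphs, at least half of the smaller ranks achieve $O(K^{-1/2})$.
- *Degrees determine the rate.* If the ratio of maximum to average degree is at most $\kappa$, the worst-case error has order $\sqrt{\kappa/K}$ until $\kappa$ reaches $\sqrt K$, and then stops growing.

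Related work, including the sources of the tools we use, is discussed in Appendix A.

## 2 Basic definitions and notations

We write $J$ for the all-ones matrix, $\mathbb 1_{\mathcal S}$ for the indicator of a set, and $|\cdot|$ for the Euclidean norm. The rows of a matrix $U$ are denoted by $u_i$.

**Graphs.** A directed graph is a matrix $A\in\{0,1\}^{N\times N}$ with $E$ ones, where $0<E<N^2$. Its *degree ratio* is $\kappa(A)=\frac NE\max_i\sum_j a_{ij}$.

**Densifying loss and cut similarity.** Fix $\Gamma>0$. Put $\pi_{ij}=1/E$ on edges and $\pi_{ij}=\Gamma/(N^2-E)$ on non-edges, so that $\sum\pi_{ij}=1+\Gamma$. Define

$$
L(C)=\sum_{i,j}\pi_{ij}(a_{ij}-c_{ij})^2,\qquad
\sigma_\square(A\|C)=\max_{\mathcal S,\mathcal T\subseteq[N]}\Big|\sum_{i\in\mathcal S,\,j\in\mathcal T}\pi_{ij}(a_{ij}-c_{ij})\Big|.
$$

These are the graph loss and the *densifying cut similarity* of Kouchly et al., whose weight matrix is $Q_A=E\pi$. Note that $L(0)=1$. We omit the node-feature term, which also has weight zero in their large-graph experiments.

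**Intersecting block graphs.** Let $[0,1]^N\subseteq\mathcal Q\subseteq\mathbb R^N$. This covers both the affiliation model $[0,1]^N$ used in practice and unrestricted factors. The set $[\mathcal Q]_K$ of *rank-$K$ IBGs* consists of all sums of $K$ matrices $r\,uv^\top$ with $r\in\mathbb R$ and $u,v\in\mathcal Q$.

**Definition 2.1.** Let $\ell_K=\inf\{L(C):C\in[\mathcal Q]_K\}$. An IBG $C\in[\mathcal Q]_K$ is a *$\delta$-minimizer at rank $K$* if $L(C)\le\ell_K+\delta$.

Since $\ell_K\le1$, this includes every IBG with $L(C)\le(1+\delta)\ell_K$, which is the condition used by Kouchly et al.

## 3 Approximations of a prescribed rank

### 3.1 The fixed-rank regularity lemma

**Theorem 3.1.** Let $A$ be a graph, $\Gamma>0$, $K\ge1$ and $\delta\ge0$. Then:

1. $\ell_K-\ell_{K+1}\le 56(1+\Gamma)/\sqrt K$.
2. If $E\le N^2/2$, then also $\ell_K-\ell_{K+1}\le 384(\kappa(A)+2\Gamma)/K$.

Moreover, every $\delta$-minimizer $C$ at rank $K$ satisfies

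$$
\sigma_\square(A\|C)\le\sqrt{(1+\Gamma)(\ell_K-\ell_{K+1}+\delta)}\le\frac{8(1+\Gamma)}{K^{1/4}}+\sqrt{(1+\Gamma)\delta}.\tag{1}
$$

The proof is in Appendix B. The first inequality in (1) is the usual energy increment. Items 1 and 2 are new: they say that a block can always be removed cheaply. To prove Item 1, we replace a few exceptional rows and columns by constants, and then delete random directions from the factorization.

### 3.2 Sharpness

**Theorem 3.2.** For every $\Gamma>0$ there are $c,K_0>0$ with the following property. Let $K,\kappa\ge K_0$, and put

$$\Delta=\min\{\kappa,\sqrt K\}/K.$$

For every sufficiently large $N$, there is an undirected simple graph $A$ with $N$ nodes, $\Theta(N^{3/2})$ edges and $\kappa(A)\le\kappa$, such that every $c\Delta$-minimizer $C$ at rank $K$ satisfies

$$\sigma_\square(A\|C)\ge c\sqrt\Delta .$$

The proof is in Appendix C, and its idea is as follows. A fraction of order $h$ of the nodes are hubs. They are labelled by sign vectors of dimension about $K$, and edges between hubs join orthogonal labels. The rest of the graph rewards a component whose restriction to the hubs is a large multiple of the inner product of the labels. This component vanishes on the hub edges only because all of its coordinates cancel.

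Giving up one coordinate costs about $1/(hK)$, and giving up the whole component costs about $h$. At $h=K^{-1/2}$, both costs are $K^{-1/2}$. We then plant ten communities, each holding a small multiple of $K^{-1/4}$ of the edges. Fitting them gains only the square of this amount, so the minimizer does not fit them all.

Say that a rank $K$ *fails at accuracy $\epsilon$* on $A$ if, for every $\delta>0$, some $\delta$-minimizer at rank $K$ has error larger than $\epsilon$. The two theorems, together with $\sum_K(\ell_K-\ell_{K+1})\le1$, give the following.

**Corollary 3.3.** Fix $\Gamma$ and let $\epsilon\to0$. On each graph, $O(\epsilon^{-2})$ ranks fail at accuracy $\epsilon$. The largest rank that fails on some graph is $\Theta(\epsilon^{-4})$.

### 3.3 Restoring the rate using weight decay

Theorem 3.2 concerns global minimizers, so a better optimizer does not avoid it. A change to the loss does.

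**Proposition 3.4.** Let $\tau=(2(1+\Gamma)K)^{-1/2}$. Suppose that the function

$$L(UV^\top)+\tau\sum_{i,j}\pi_{ij}\big(|u_i|^2+|v_j|^2\big),\qquad U,V\in\mathbb R^{N\times K},$$

has zero gradient and a positive semidefinite Hessian at $(U,V)$. Then $UV^\top\in[\mathcal Q]_{K+2}$ and

$$\sigma_\square(A\|UV^\top)\le\sqrt{2(1+\Gamma)/K}.$$

In particular, the bound holds at every local minimizer. The proof, in Appendix D, is a quantitative form of a standard argument.

## 4 Conclusion

The densifying regularity lemma holds at every prescribed rank, with the sharp rate $K^{-1/4}$. Randomizing the rank improves this rate, and so does bounding the degree ratio or adding weight decay. Our lower bound is asymptotic, and its constants place it far beyond the ranks used in experiments. We have not determined the optimal dependence on $\Gamma$, and our proofs do not cover hard affiliations $\mathcal Q=\{0,1\}^N$.

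## A Related work

**Regularity by loss minimization.** Finkelshtein et al. (2024) and Kouchly et al. (2025) build on the Hilbert space regularity lemma of Lovász & Szegedy (2007). Błasiok et al. (2023) use the same pigeonhole principle to show that minimizing the squared loss gives multicalibration for all but a bounded number of "unlucky" model sizes. They show that their count is tight for juntas, and that a penalty on size avoids the problem. These arguments bound the number of exceptional sizes. Corollary 3.3 determines how large an exceptional size can be for IBGs.

**Weighted low-rank approximation.** Greedy methods give additive guarantees for arbitrary weights (Bhaskara et al., 2021), but these concern the greedy iterate and not the minimizer. Ha et al. (2018) bound the gradient at a second-order critical point by the curvature of the loss times the $K$-th singular value. With the global curvature of $L$, this gives cut error $O(N^2/(E\sqrt K))$, which deteriorates with sparsity. We know of no earlier bound for the minimizer at a prescribed rank that tends to zero uniformly over graphs.

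**Sources of the tools.** Making a factor nonnegative at the cost of extra rank, as in Lemma B.1, is familiar from semi-nonnegative factorization (Gillis & Kumar, 2015). Lemma B.2 is an unbiased sparsification in the manner of Maurey (Pisier, 1981). Bounding the dimension of an orthogonal representation through the spectrum of a graph goes back to Lovász (1979), and Lemma C.4 is a robust argument of this kind. Deleting one dimension from a rigid structure also drives the instability results of Becker & Lubotzky (2020). The penalty in Proposition 3.4 is the factored weighted trace norm of Salakhutdinov & Srebro (2010). Its proof replaces the zero column in the optimality argument of Bach et al. (2008) by a small column.

## B Proof of the fixed-rank regularity lemma

### B.1 Removing directions from a factorization

**Lemma B.1.** If $\operatorname{rank}M\le k$ and $b\in\mathbb R$, then $bJ+M\in[\mathcal Q]_{k+2}$.

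*Proof.* Write $M=XY^\top$ with $X,Y\in\mathbb R^{N\times k}$. Choose $O\in\mathbb R^{k\times(k+1)}$ with $OO^\top=I$ and $O\mathbf 1=0$. The columns $x_l$ of $XO$ and $y_l$ of $YO$ satisfy $\sum x_l=\sum y_l=0$ and $\sum x_ly_l^\top=M$. Hence

$$\sum_{l=1}^{k+1}(t\mathbf 1+x_l)(t\mathbf 1+y_l)^\top=M+(k+1)t^2J.$$

For large $t$, all factors are multiples of vectors in $[0,1]^N$. One more block corrects the coefficient of $J$. ∎

**Lemma B.2.** Let $K\ge3$ and $C=bJ+UV^\top$, with $U,V\in\mathbb R^{N\times(K+2)}$. Then

$$\ell_K\le L(C)+\frac{48}{(K-2)^2}\sum_{i,j}\pi_{ij}|u_i|^2|v_j|^2.$$

*Proof.* Put $r=K+2$. Let $w_1,\dots,w_4$ be a uniformly random orthonormal system in $\mathbb R^r$, and let $W=\sum w_lw_l^\top$. Define

$$\tilde C=bJ+\tfrac r{r-4}\,U(I-W)V^\top .$$

Then $\mathbb E\tilde C=C$, and $\tilde C\in[\mathcal Q]_K$ by Lemma B.1. Thus

$$\ell_K\le\mathbb EL(\tilde C)=L(C)+\sum\pi_{ij}\operatorname{Var}\tilde c_{ij}.$$

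Since $\mathbb E(u\cdot w_1)^4\le3|u|^4/r^2$, Cauchy–Schwarz gives

$$\mathbb E(u^\top Wv)^2\le16\,\mathbb E\big[(u\cdot w_1)^2(v\cdot w_1)^2\big]\le48|u|^2|v|^2/r^2 .$$

Therefore $\operatorname{Var}\tilde c_{ij}\le48|u_i|^2|v_j|^2/(r-4)^2$. ∎

### B.2 Controlling the rows and columns

Let $b=1$ if an edge weighs at least as much as a non-edge, and $b=0$ otherwise. Let $\gamma=N^2\min\pi_{ij}$, so that $\gamma\le1+\Gamma$. By the choice of $b$,

$$\pi_{ij}(a_{ij}-b)^2\le\gamma/N^2\qquad\text{for all }i,j.\tag{2}$$

**Lemma B.3.** For every matrix $C$ there is a matrix $M$ with $\operatorname{rank}M\le\operatorname{rank}C+1$ and $L(bJ+M)\le L(C)$, all of whose rows and columns have mean square at most $4$.

*Proof.* Among the finitely many matrices

$$M=\operatorname{diag}(\mathbb 1_{\mathcal S})\,(C-bJ)\operatorname{diag}(\mathbb 1_{\mathcal T}),$$

choose one minimizing $L(bJ+M)$. The bounds on the rank and the loss are immediate.

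Every row of $bJ+M$ contributes at most $\gamma/N$ to the loss. For a row outside $\mathcal S$, this follows from (2). For a row in $\mathcal S$, it follows from minimality, since the row could be removed from $\mathcal S$. All weights are at least $\gamma/N^2$, so every row of $A-bJ-M$ has mean square at most $1$. As $|a_{ij}-b|\le1$, every row of $M$ has mean square at most $4$. The same argument applies to columns. ∎

### B.3 Proof of Theorem 3.1

Items 1 and 2 are trivial for $K<10$, since $\ell_K\le1$. Let $K\ge10$, so that $(K+2)/(K-2)^2\le2/K$.

Take $C\in[\mathcal Q]_{K+1}$, and let $M$ be given by Lemma B.3. Write its SVD as $m_{ij}=\sum_k s_ky_k(i)z_k(j)$, with at most $K+2$ terms. Here the $y_k$, and likewise the $z_k$, are orthonormal for the uniform probability measure on $[N]$. Lemma B.3 gives

$$\sum_ks_k^2y_k(i)^2\le4,\qquad\sum_ks_k^2z_k(j)^2\le4\qquad\text{for all }i,j.\tag{3}$$

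The leverage scores $\lambda_i=\sum_ky_k(i)^2$ and $\lambda'_j=\sum_kz_k(j)^2$ have averages at most $K+2$. Below, factors are padded with zeros to have $K+2$ columns.

*Item 1.* Put $u_i=(\sqrt{s_k}\,y_k(i))_k$ and $v_j=(\sqrt{s_k}\,z_k(j))_k$. By (3) and Cauchy–Schwarz,

$$|u_i|^2\le2\sqrt{\lambda_i},\qquad|v_j|^2\le2\sqrt{\lambda'_j}.$$

Given $H>0$, replace $u_i$ by $0$ whenever $\lambda_i>H(K+2)$, and do the same for $v_j$. By Markov's inequality, this changes at most a $2/H$ fraction of the entries of $bJ+M$. The changed entries become $b$, so by (2) the loss increases by at most $2\gamma/H$.

Now $|u_i|^2|v_j|^2\le4H(K+2)$ for all $i,j$, and Lemma B.2 gives

$$\ell_K\le L(C)+(1+\Gamma)\Big(\frac2H+\frac{384H}K\Big).$$

Choose $H=\sqrt{K/192}$ and take the infimum over $C$.

*Item 2.* Put instead $u_i=(y_k(i))_k$ and $v_j=(s_kz_k(j))_k$. Then $|u_i|^2|v_j|^2\le4\lambda_i$ by (3). Since $E\le N^2/2$, every row of $\pi$ has sum at most $(\kappa(A)+2\Gamma)/N$. Thus

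$$\sum\pi_{ij}|u_i|^2|v_j|^2\le4(K+2)(\kappa(A)+2\Gamma),$$

and Lemma B.2 gives the claim.

*Inequality (1).* Let $C$ be a $\delta$-minimizer at rank $K$, and let $g=\sum_{\mathcal S\times\mathcal T}\pi_{ij}(a_{ij}-c_{ij})$. Then

$$\ell_{K+1}\le L\Big(C+\frac g{1+\Gamma}\mathbb 1_{\mathcal S}\mathbb 1_{\mathcal T}^\top\Big)\le\ell_K+\delta-\frac{g^2}{1+\Gamma}.$$

This is the first inequality in (1). The second follows from Item 1. ∎

## C Proof of the lower bound

We first prove the bound for a kernel, and then sample a graph from it.

### C.1 Kernels and norms

A *kernel* is a step function on $\Omega^2$, where $\Omega=[0,\Lambda]$ carries Lebesgue measure. We identify it with its integral operator, and write $(f\otimes g)(z,z')=f(z)g(z')$. The $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|X\|_\square=\sup_{\mathcal S,\mathcal T}|\int_{\mathcal S\times\mathcal T}X|$.

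Given a kernel $\omega\ge0$, define

$$\mathcal L(B)=\int\big(\omega(1-B)^2+B^2\big),\qquad \mathcal R(B)=\omega(1-B)-B,\qquad\|D\|_\omega^2=\int\omega D^2.$$

Up to normalization, $\mathcal L(B)$ and $\|\mathcal R(B)\|_\square$ are the limits of the loss and the cut similarity on sparse graphs sampled from $\omega$ (Section C.5).

**Lemma C.1.** Let $D$ be a kernel of rank at most $r$ on a probability space, with $\mathbb ED^2\le d^2$, and let $\tau\in(0,1)$. Then $D(z,z')=u(z)\cdot v(z')$ for $\mathbb R^r$-valued functions $u,v$ that satisfy $|u|^2+|v|^2\le2\sqrt r\,d/\tau$ on a set of probability at least $1-\tau$.

*Proof.* In the SVD of $D$, give each factor the square roots of the singular values. Then $\mathbb E|u|^2=\mathbb E|v|^2$ is the sum of the singular values, which is at most $\sqrt r\,d$. Apply Markov's inequality. ∎

### C.2 Two kernels on the cube

Let $n$ be a sufficiently large multiple of $4$. Give $Z=\{x\in\{\pm1\}^n:\prod x_k=1\}$ the uniform probability measure. Any $n-1$ coordinates are independent, so

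$$\mathbb E(w\cdot x)^2=|w|^2,\qquad\mathbb E(w\cdot x)^4\le3|w|^4.\tag{4}$$

The characters $\prod_{k\in S}x_k$, with $S$ identified with its complement, form an orthonormal basis. The *level* of a character is $\min\{|S|,n-|S|\}$. A kernel that depends only on $x\cdot y$ is a permutation-invariant convolution, so it acts as a scalar on each level. Define

$$P(x,y)=\frac{x\cdot y}{\sqrt n},\qquad
\varphi=\frac{\mathbb 1_{\{0<P\le1\}}}{\mathbb E[P\,\mathbb 1_{\{0<P\le1\}}]},\qquad
\psi=\frac{\mathbb 1_{\{P=0\}}}{\mathbb P(P=0)},$$

and let $\bar\varphi=\mathbb E\varphi$. The operator $P$ is $n^{-1/2}$ times the projection onto level $1$.

**Lemma C.2.** We have $0\le\varphi\le7$, $\varphi=\bar\varphi+P+\varphi'$ and $\psi=1+\psi'$. Here $\varphi'$ and $\psi'$ vanish on levels $0$ and $1$, and

$$\|\varphi'\|_{\rm op}\le\frac{10}{n-1},\qquad\|\psi'\|_{\rm op}\le\frac1{n-1}.$$

*Proof.* By the central limit theorem, the denominator of $\varphi$ tends to $(1-e^{-1/2})/\sqrt{2\pi}>1/7$. Since $\mathbb E[\varphi P]=\mathbb EP^2=1$, the level-one part of $\varphi$ is $P$. Each higher level has dimension at least $\binom n2$. By Parseval, the eigenvalue of $\varphi$ on such a level has absolute value at most $7\binom n2^{-1/2}\le10/(n-1)$.

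The eigenvalue of $\psi$ on level $j$ is the mean of a level-$j$ character over balanced sign vectors. This is the coefficient of $t^j$ in $(1-t^2)^{n/2}$, divided by $\binom nj$. It is zero for odd $j$. For $2\le j=2i\le n/2$, its absolute value is

$$\binom{n/2}{i}\Big/\binom n{2i}=\prod_{l=1}^i\frac{2l-1}{n-2l+1}\le\frac1{n-1}.\qquad∎$$

### C.3 The construction

Let $n^{-1/2}\le h\le10^{-5}$, and set

$$\theta=\frac1{250},\qquad \rho=\frac{4\theta}{\sqrt{hn}},\qquad \zeta=10^{-4}\rho,\qquad s=5\theta\sqrt{\frac hn},$$

$$\mu=1+\frac9\Gamma,\qquad t=\frac\mu{\mu+h^2},\qquad t'=\frac1{1+h}.$$

Note that $s=\frac54h\rho\le\zeta\le10^{-5}$.

Take three consecutive intervals: the *bulk* $\Omega_1$ of length $1$, the *hubs* $\Omega_2$ of length $h$, and the *communities* $\Omega_3$ of length $1$. Split each of $\Omega_1,\Omega_2$ into equal intervals labelled by $Z$, and evaluate $P,\varphi,\psi$ on the labels. Split $\Omega_3$ into equal intervals $I_1,\dots,I_{10}$, and put $F=10\sum_a\mathbb 1_{I_a\times I_a}$.

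Define two symmetric kernels in block form:

$$
Y=\begin{pmatrix}15\theta\sqrt h\,\varphi&10\theta\varphi&0\\10\theta\varphi&t\psi&t'\\0&t'&\zeta F\end{pmatrix},\qquad
B^*=\begin{pmatrix}\theta\sqrt h\,(15\bar\varphi+16P)&\theta(10\bar\varphi+8P)&0\\\theta(10\bar\varphi+8P)&t+4\theta h^{-1/2}P&t'\\0&t'&0\end{pmatrix}.
$$

Let $\omega=Y/(1-B^*)$ on the support of $Y$, and $\omega=0$ elsewhere. In the blocks containing $\varphi$, we have $B^*\le121\theta<1/2$ on this support, so $0\le\omega\le1$ there. The other nonzero blocks are

$$\omega_{22}=\mu h^{-2}\psi,\qquad\omega_{23}=\omega_{32}=1/h,\qquad\omega_{33}=\zeta F.\tag{5}$$

Hence $m=\int\omega$ satisfies $\mu+2\le m\le\mu+6$, and every row of $\omega$ has integral at most $m/h$.

Finally, put $\Lambda=\sqrt{\Gamma m}$, so that $3\le\Lambda\le\Lambda_0:=\sqrt{7\Gamma+9}$. Extend these kernels by zero to $\Omega=[0,\Lambda]$, and call the added interval $\Omega_4$.

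**Spectral structure.** Let $B_1$ consist of the terms of $B^*$ that contain $P$, and let $R_0=Y-B^*-\zeta F$. For each $k\le n$, consider the orthonormal pair $x_k\mathbb 1_{\Omega_1}$, $h^{-1/2}x_k\mathbb 1_{\Omega_2}$. On its span, $B_1$ and $R_0$ act respectively as

$$\frac s5\begin{pmatrix}16&8\\8&4\end{pmatrix}\qquad\text{and}\qquad\frac s5\begin{pmatrix}-1&2\\2&-4\end{pmatrix}.$$

These matrices have rank one, nonzero eigenvalues $4s$ and $-s$, and product zero. On the orthogonal complement of these $n$ planes, $B_1$ vanishes. By Lemma C.2, the norm of $R_0$ there is at most $(350\theta\sqrt h+h)/(n-1)$, which is at most $s$ for large $n$.

Consequently, $B_1$ is $4s$ times a projection of rank $n$, and

$$B_1R_0=R_0B_1=0,\qquad\|R_0\|_{\rm op}\le s,\qquad\operatorname{rank}B^*\le n+3.\tag{6}$$

### C.4 Near-minimizers of the kernel loss

Throughout this subsection, $B$ is any kernel, not necessarily symmetric, with

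$$\operatorname{rank}B\le n+8,\qquad\mathcal L(B)\le\mathcal L(B^*)+\zeta^2.\tag{7}$$

Put $D=B-B^*$. We write $\mathbb E_a$ and $\mathbb E_{ab}$ for averages over $\Omega_a$ and $\Omega_a\times\Omega_b$.

**Lemma C.3.** We have $\|D\|\le13\zeta$ and $\|D\|_\omega\le9\zeta$. In particular, each of $\mathbb E_{22}[\psi D^2]$, $\mathbb E_{23}D^2$ and $\mathbb E_{32}D^2$ is at most $(9\zeta)^2$.

*Proof.* Since $\omega(1-B^*)=Y$, expanding the loss gives

$$\mathcal L(B)-\mathcal L(B^*)=\|D\|^2+\|D\|_\omega^2-2\langle R_0,D\rangle-2\zeta\langle F,D\rangle.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto the functions with mean zero on every $\Omega_a$. Then $\Pi B^*\Pi=B_1$ and $\Pi R_0\Pi=R_0$.

By (6), the kernel $B_1+4R_0$ has operator norm $4s$ and squared $L^2$ norm $16ns^2+16\|R_0\|^2$. By the Eckart–Young theorem, its squared distance from any kernel of rank at most $n+8$ is at least $16\|R_0\|^2-128s^2$. Applying this to $\Pi B\Pi$ gives

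$$16\|R_0\|^2-128s^2\le\|\Pi D\Pi-4R_0\|^2\le\|D\|^2-8\langle R_0,D\rangle+16\|R_0\|^2.$$

As $s\le\zeta$, we obtain $2\langle R_0,D\rangle\le\frac14\|D\|^2+32\zeta^2$. Since $\|F\|^2=10$, we also have $2\zeta\langle F,D\rangle\le\frac14\|D\|^2+40\zeta^2$. Thus (7) and (8) give

$$\tfrac12\|D\|^2+\|D\|_\omega^2\le73\zeta^2.$$

The last assertion follows from (5) and $\mu\ge1$. ∎

The next lemma is the main step. It shows that $B$ retains every one of the $n$ directions on the hubs.

**Lemma C.4.** There is a set $G\subseteq\Omega_2$ such that, for every $w\in\mathbb R^n$, the function $f_w=(w\cdot x)\mathbb 1_G$ satisfies

$$\mathbb E_{22}[B\,(f_w\otimes f_w)]\ge\rho|w|^2/8.$$

*Proof.* The kernel $D$ has rank at most $4n$, and $\mathbb E_{22}D^2\le(13\zeta/h)^2$. Apply Lemma C.1 on $\Omega_2$ with $\tau=1/12$. It gives a factorization $D(z,z')=u(z)\cdot v(z')$ on $\Omega_2^2$, and a set $G$ of relative measure at least $11/12$ on which

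$$|u|^2+|v|^2\le624\sqrt n\,\zeta/h\le624\,n\zeta .$$

The last inequality uses $h\ge n^{-1/2}$.

Write $f=f_w$. By (4) and Cauchy–Schwarz,

$$\mathbb E_2[f\,(w\cdot x)]\ge\big(1-\sqrt{3/12}\big)|w|^2=|w|^2/2.$$

Hence $|\mathbb E_2[fx]|\ge|w|/2$, and

$$\mathbb E_{22}[B^*(f\otimes f)]=t(\mathbb E_2f)^2+\rho\,|\mathbb E_2[fx]|^2\ge\rho|w|^2/4.$$

To bound the contribution of $D$, write $D=\psi D-\psi'D$. Since $\psi\ge0$ has operator norm $1$, Cauchy–Schwarz, Lemma C.3 and (4) give

$$|\mathbb E_{22}[\psi D\,(f\otimes f)]|\le9\zeta\,\big(\mathbb E_{22}[\psi\,(f^2\otimes f^2)]\big)^{1/2}\le9\zeta\,(\mathbb E_2f^4)^{1/2}\le16\zeta|w|^2.$$

For the second term, Lemma C.2 gives

$$
|\mathbb E_{22}[\psi'D\,(f\otimes f)]|
\le\sum_k\big|\mathbb E_{22}[\psi'\,(u_kf\otimes v_kf)]\big|
\le\frac{\mathbb E_2[(|u|^2+|v|^2)f^2]}{2(n-1)}\le384\zeta|w|^2.
$$

The claim follows because $400\zeta\le\rho/8$. ∎

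The hubs account for $n$ dimensions, which leaves at most eight for the ten communities. The edges between hubs and communities prevent one dimension from serving both.

**Lemma C.5.** $\|\mathcal R(B)\|_\square\ge\zeta/200$.

*Proof.* Consider pairs $(w,\xi)$, where $w\in\mathbb R^n$ and $\xi$ is a mean-zero function on $\Omega_3$ that is constant on each $I_a$. They form a space of dimension $n+9$. The row space of $B$ has dimension at most $n+8$, so some nonzero pair satisfies

$$\mathbb E_2[f_w\,B(\cdot,z')]+\mathbb E_3[\xi\,B(\cdot,z')]=0\qquad\text{for all }z'.\tag{9}$$

Because $\xi$ has mean zero and $B^*$ is constant on blocks $23$ and $32$, we may replace $B$ by $D$ in the mixed terms below.

Multiply (9) by $f_w(z')$ and average over $\Omega_2$. Lemmas C.3 and C.4 give

$$\rho|w|^2/8\le\big|\mathbb E_{32}[D\,(\xi\otimes f_w)]\big|\le9\zeta\,\|\xi\|\,|w|.$$

Thus $|w|\le0.0072\|\xi\|$. In particular $\xi\ne0$, and we normalize the pair so that $\|\xi\|=1$.

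Next, multiply (9) by $\xi(z')$ and average over $\Omega_3$:

$$|\langle B,\xi\otimes\xi\rangle|=\big|\mathbb E_{23}[D\,(f_w\otimes\xi)]\big|\le9\zeta|w|\le\zeta/4.$$

On $\Omega_3^2$ we have $B=D$ and $\omega=\zeta F$. Since $\mathbb E_3\xi^4\le10$,

$$|\langle\omega B,\xi\otimes\xi\rangle|\le\|D\|_\omega\,(\zeta\,\mathbb E_3\xi^4)^{1/2}\le9\zeta\sqrt{10\zeta}\le\zeta/4.$$

As $\langle\omega,\xi\otimes\xi\rangle=\zeta$, it follows that $\langle\mathcal R(B),\xi\otimes\xi\rangle\ge\zeta/2$. The ten values of $\xi$ satisfy $(\sum_a|\xi_a|)^2\le100$. Hence $|\int_{I_a\times I_{a'}}\mathcal R(B)|\ge\zeta/200$ for some $a,a'$. ∎

### C.5 From kernels to graphs

**Lemma C.6.** Fix the construction above, an integer $K\ge1$, and $\eta>0$. For all large $N$, there is an undirected simple graph $A$ with $E=(1+o(1))N^{3/2}/\Gamma$ and $\kappa(A)\le2\Lambda_0/h$, such that:

1. Some matrix $C^*$ of rank at most $n+3$ satisfies $mL(C^*)\le\mathcal L(B^*)+\eta$.
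2. For every matrix $C$ with $\operatorname{rank}C\le K$ and $L(C)\le2$, there is a kernel $B$ of rank at most $K$ with
$$\mathcal L(B)\le mL(C)+\eta,\qquad\|\mathcal R(B)\|_\square\le m\,\sigma_\square(A\|C)+\eta.$$

*Proof.* Split $\Omega$ into $N$ equal intervals with midpoints $z_i$, and identify matrices with kernels on this partition. Include each edge $\{i,j\}$, $i\ne j$, independently with probability $N^{-1/2}\omega(z_i,z_j)$.

By Bernstein's inequality, the edge count between two given node sets deviates from its mean by more than $N^{4/3}$ with probability $e^{-\Omega(N^{7/6})}$. A union bound over the $4^N$ pairs of sets shows that, with high probability, $\|\sqrt N A-\omega\|_\square=o(1)$. Since $m/\Lambda^2=1/\Gamma$, this gives the estimate for $E$. By Chernoff's bound, with high probability all degrees are at most $(1+o(1))\sqrt N\,m/(h\Lambda)$. Hence $\kappa(A)\le(1+o(1))\Lambda/h$. Fix graphs with these properties.

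Put $p=E/N^2$, $\omega_N=A/(\Gamma p)$ and $\nu_N=(1-A)/(1-p)$. Then $\omega_N\to\omega$ and $\nu_N\to1$ in cut norm. Because $\Lambda^2=\Gamma m$, every matrix $C$ satisfies

$$mL(C)=\int\big(\omega_N(1-C)^2+\nu_NC^2\big),\qquad m\,\sigma_\square(A\|C)=\|\omega_N(1-C)-\nu_NC\|_\square.\tag{10}$$

We use the standard inequality $|\langle X,f\otimes g\rangle|\le4\|X\|_\square\|f\|_\infty\|g\|_\infty$. It lets us replace $(\omega_N,\nu_N)$ by $(\omega,1)$, with a uniform $o(1)$ error, in any integral against a bounded number of products of uniformly bounded functions.

For Item 1, take $c^*_{ij}=B^*(z_i,z_j)$. This is a bounded kernel with a bounded number of steps, and it differs from $B^*$ on a set of measure $O(1/N)$. Thus $mL(C^*)\to\mathcal L(B^*)$.

For Item 2, all weights are at least $\Gamma/N^2$ when $N$ is large, so $C$ has root mean square at most $1+\sqrt{2/\Gamma}$. Choose $\tau\in(0,1)$ with $2\tau\Lambda^2\|\omega\|_\infty\le\eta/2$. Apply Lemma C.1 to $C$, with the normalized measure on $\Omega$. Let $G$ be the resulting set, and put $B=C\,\mathbb 1_{G\times G}$.

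Each of $\mathbb 1_{G\times G}$, $B$ and $B^2$ is a sum of at most $K^2$ products of functions bounded independently of $N$ and $C$. The same holds after restriction to any rectangle. Restricting the integrands in (10) to $G\times G$ cannot increase either quantity. Therefore, uniformly in $C$,

$$\int_{G\times G}\big(\omega(1-B)^2+B^2\big)\le mL(C)+o(1),\qquad\|\mathbb 1_{G\times G}\,\mathcal R(B)\|_\square\le m\,\sigma_\square(A\|C)+o(1).$$

Outside $G\times G$, both $\mathcal R(B)$ and the integrand of $\mathcal L(B)$ equal $\omega$, whose integral there is at most $\eta/2$. ∎

### C.6 Proof of Theorem 3.2

Let $n$ be the multiple of $4$ with $n+5\le K\le n+8$, and let $h=\max\{2\Lambda_0/\kappa,\,n^{-1/2}\}$. If $K_0$ is large enough, the construction applies. Take the graph $A$ of Lemma C.6 with $\eta=\zeta^2/4$. It satisfies $\kappa(A)\le\kappa$.

Since $\operatorname{rank}C^*\le K-2$, Lemma B.1 gives $C^*\in[\mathcal Q]_K$. Hence $m\ell_K\le\mathcal L(B^*)+\eta$.

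Let $C$ be a $\delta$-minimizer at rank $K$, with $\delta\le\zeta^2/(2m)$. Then $L(C)\le2$, and the kernel $B$ provided by Lemma C.6 satisfies

$$\mathcal L(B)\le\mathcal L(B^*)+2\eta+m\delta\le\mathcal L(B^*)+\zeta^2.$$

So (7) holds, and Lemma C.5 yields

$$\sigma_\square(A\|C)\ge\frac1m\Big(\frac\zeta{200}-\eta\Big)\ge\frac\zeta{400m}.$$

Finally, $m\le7+9/\Gamma$, and $\zeta^2$ is an absolute constant times $1/(hn)\ge\Delta/(2\Lambda_0)$. This proves the theorem, with $c$ depending only on $\Gamma$. ∎

## D Proof of Proposition 3.4

Membership in $[\mathcal Q]_{K+2}$ follows from Lemma B.1. Put $C=UV^\top$. Stationarity under rescaling $U$, and under rescaling $V$, gives

$$\tau\sum\pi_{ij}|u_i|^2=\tau\sum\pi_{ij}|v_j|^2=\sum\pi_{ij}(a_{ij}-c_{ij})c_{ij}\le\tfrac14\sum\pi_{ij}a_{ij}^2=\tfrac14.$$

So some column index $k$ satisfies $\sum\pi_{ij}(u_{ik}^2+v_{jk}^2)\le1/(2\tau K)$.

Fix $\mathcal S,\mathcal T$, and let $g=\sum_{\mathcal S\times\mathcal T}\pi_{ij}(a_{ij}-c_{ij})$. Add $t\mathbb 1_{\mathcal S}$ to column $k$ of $U$, and $t\operatorname{sign}(g)\mathbb 1_{\mathcal T}$ to column $k$ of $V$. The coefficient of $t^2$ in the objective is nonnegative by assumption, and it is at most

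$$2\sum\pi_{ij}(u_{ik}^2+v_{jk}^2)-2|g|+2\tau(1+\Gamma).$$

Therefore $|g|\le\frac1{2\tau K}+\tau(1+\Gamma)=\sqrt{2(1+\Gamma)/K}$. ∎
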